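\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\Prog}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\PATH}{\mbox{\sc Path}}
\newcommand{\TREE}{\mbox{\sc Tree}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Le}{\mathit{Le}}
\newcommand{\Lt}{\mathit{Lt}}
\newcommand{\pf}{\noindent{\sc Proof}. }
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak}

\begin{document}
\title{The Four Default Semantics of Stratified Datalog Are Pairwise Incomparable on Finite Unordered Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loyer, Spyratos and Stamate give a logic program a pessimistic, an optimistic, a skeptical and an inconsistent semantics, according to whether the default truth value is false, true, unknown or inconsistent. They show that the skeptical semantics lies below the consensus of the pessimistic and optimistic ones. We ask whether one default can be exchanged for another by rewriting the program. We consider stratified, function-free conventional programs over finite unordered databases, and we take as the answer of a program the goal atoms that are true or inconsistent. We prove that none of the twelve exchanges is possible within this class. Two programs of one clause each, and their negations, supply all the counterexamples.

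We also prove that every such program can be rewritten into another whose skeptical semantics is, on each database, either the pessimistic or the optimistic semantics of the original. Rewriting can therefore reverse the inequality between the skeptical and consensus semantics, although it cannot always produce an equality. Moreover, a query is definable both pessimistically and optimistically if and only if it has a skeptical definition with a two-valued answer.
\end{abstract}

\section{Introduction}

A recursive program may leave the values of some atoms open, and a semantics has to settle them by default. Building on the work of Fitting \cite{fitting}, Loyer, Spyratos and Stamate \cite{lss} make this default a parameter that ranges over Belnap's four truth values. The default $false$ gives the {\it pessimistic} (well-founded) semantics, and $true$ gives the {\it optimistic} one. The default $unknown$ gives the {\it skeptical} (Kripke-Kleene) semantics, and the fourth value gives the {\it inconsistent} one. Consider the following clauses:
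$$
\begin{array}{lll}
Path(x,y) & \leftarrow & x=y \ \vee\ \exists z\,(E(x,z)\wedge Path(z,y))\\[2pt]
Tree(x) & \leftarrow & \exists y\,\exists z\,(R(x,y,z)\wedge Tree(y)\wedge Tree(z)).
\end{array}
$$
Read pessimistically, the first clause defines the query $\PATH$: there is a path from $x$ to $y$. Read optimistically, the second defines the query $\TREE$: the relation $R$ can be unfolded from $x$ into an infinite complete binary tree.

Suppose now that we need one of these queries, but our system implements another default. We may write a new program, with any number of auxiliary predicates of any arity, but we want its negation to be stratified. Table~1, which we establish in this paper, shows when this can be done over finite unordered databases. Programs are function-free and conventional, and a tuple is an answer when its value is true or inconsistent.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
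\hline
Semantics & $\PATH$ & $\neg\PATH$ & $\TREE$ & $\neg\TREE$\\
\hline
Pessimistic & yes & yes & no & no\\
\hline
Optimistic & no & no & yes & yes\\
\hline
Skeptical & yes & no & no & yes\\
\hline
Inconsistent & no & yes & yes & no\\
\hline
\end{tabular}

\medskip
Table 1 - {\it Definability by stratified programs}
\end{center}

Thus the four semantics are pairwise incomparable in expressive power. This limits how far the comparison in \cite{lss} can be improved. It is shown there that, program by program, the skeptical semantics carries no more information than the {\it consensus} of the pessimistic and optimistic semantics, and it is observed that the two are equal for positive programs. By Table~1, no inclusion between the four query languages lies behind this inequality. We also give a program of three clauses whose consensus is not the skeptical semantics of any stratified program. On the other hand, we show that the inequality can always be {\it reversed} by a stratified rewriting. As a consequence, the queries with a two-valued skeptical definition are exactly those that have both a pessimistic and an optimistic definition.

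Stratification is where the choice of default matters. Without it, Flum, Kubierschky and Lud\"ascher \cite{fkl} compute every fixpoint query by a program whose only recursion goes through negation, and the four semantics agree on such a program. A built-in linear order also removes the differences, since a counter can then cut off every recursion.

The closest earlier lower bounds concern the pessimistic semantics and transitive closure logic. Dahlhaus \cite{dahlhaus} and Kolaitis \cite{kolaitis} showed that stratified programs miss some fixpoint queries. Their argument bounds the number of quantifier alternations, a restriction that all four defaults share. Gr\"adel and McColm separated deterministic transitive closure logic from transitive closure logic \cite{gm95}. They also proved that $\neg\PATH$ is not definable in finite-variable infinitary logic with a bounded number of universal quantifiers, and hence not in positive transitive closure logic \cite{gm96}. Optimistic stratified programs subsume deterministic transitive closure logic, and skeptical ones subsume positive transitive closure logic. Both can also run recursions through a {\it universal} quantifier, because they detect finite failure, and such recursions escape these arguments. Our bounds allow any fixed nesting of them.

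In Section 2 we recall the parameterized semantics and specialize it to stratified programs. In Section 3 we prove the lower bounds, using Ramanujan graphs for $\PATH$ and random structures on vector spaces for $\TREE$. In Section 4 we derive Table~1 and prove the rewriting theorem. Section 5 lists the questions that remain, and the Appendix proves a lemma on graphs.

\section{Preliminaries}

\subsection{Parameterized semantics}

Belnap's logic \cite{belnap} has the values $\F,\T,\U,\I$. We code a value by two bits: the first says whether it belongs to $\{\T,\I\}$, and the second whether it belongs to $\{\T,\U\}$. The operations $\wedge$ and $\vee$ act classically on each bit, and $\neg$ exchanges the bits and complements them. On $\{\F,\U,\T\}$ this is Kleene's strong logic. The knowledge ordering $\leq_k$ has $\U$ at the bottom and $\I$ at the top, with $\F$ and $\T$ incomparable. Its meet is written $\otimes$.

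A {\it database} is a finite nonempty set with classical relations for the extensional predicates. A {\it program} has one clause $P(\bar x)\leftarrow\phi(\bar x)$ for each intensional predicate $P$. The body is built from literals (equality is allowed) and from $\T,\F$ by means of $\wedge,\vee,\exists$. There are no function symbols or individual constants. A database supplies a clause with body $\T$ or $\F$ for each extensional ground atom, so every ground atom has a clause.

For valuations $v$ and $w$, let $\Psi(v,w)$ give each ground atom the value of its body, with positive literals evaluated in $v$ and negative literals in $w$. Let $\Psi'^{\alpha}(w)$ be the limit of the iteration of $\Psi(\cdot,w)$ from the constant valuation $\alpha$. The {\it $\alpha$-fixed semantics} $Fix^\alpha(\Prog)$ of a program $\Prog$ is the $\leq_k$-least fixpoint of $\Psi'^{\alpha}$. Corollary~1 of \cite{lss} states that
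\begin{equation}\label{ineq}
Fix^{\U}(\Prog)\ \leq_k\ Fix^{\F}(\Prog)\otimes Fix^{\T}(\Prog).
\end{equation}
We call the right-hand side the {\it consensus} of $\Prog$.

\subsection{Stratified programs and queries}

A program is {\it stratified} if its clauses are divided into strata $S_1,\dots,S_p$ such that a predicate of $S_j$ occurs in a body of $S_i$ only if $j\leq i$, and occurs there negated only if $j<i$.

The literals of a stratum $S$ that do not involve its own predicates are its {\it inputs}. We treat $P$ and $\neg P$ as separate inputs. Once the inputs are interpreted by relations, $S$ is a monotone operator on sets of its own ground atoms. We write $\mu S$ and $\nu S$ for its least and greatest fixpoints. They are the limits of $S^t(\emptyset)$ and $S^t(\top)$, where $\top$ is the set of all ground atoms of $S$, and they are monotone in the inputs.

For a valuation $v$, let $v^+$ be the set of ground literals whose first bit is 1, and $v^\circ$ the set of those whose second bit is 1. Thus $\neg A\in v^+$ iff $A\notin v^\circ$, and $\neg A\in v^\circ$ iff $A\notin v^+$.

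\begin{proposition}\label{strata}
Let $\Prog$ be stratified and let $v=Fix^\alpha(\Prog)$. On each stratum $S$, the set $v^+$ is $\theta S$ with the inputs read in $v^+$, and $v^\circ$ is $\theta' S$ with the inputs read in $v^\circ$. Here $(\theta,\theta')$ is $(\mu,\mu)$, $(\nu,\nu)$, $(\mu,\nu)$ or $(\nu,\mu)$ for $\alpha=\F,\T,\U,\I$ respectively.
\end{proposition}

\pf With the negative literals frozen, the iteration defining $\Psi'^\alpha$ runs separately on the two bits. On each bit it starts from the empty set or the full set, according to the corresponding bit of $\alpha$. It therefore reaches a least or a greatest fixpoint, which can be computed stratum by stratum. So the stated conditions are equivalent to $\Psi'^\alpha(v)=v$. By induction on the strata, they have only one solution.\cqfd

In particular, the pessimistic and optimistic semantics of a stratified program are two-valued. The inconsistent semantics is the skeptical one with $v^+$ and $v^\circ$ exchanged.

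\begin{definition}
Under the default $\alpha$, a program $\Prog$ with goal predicate $G$ {\em defines} the query whose answers are the tuples $\bar a$ such that $Fix^\alpha(\Prog)$ gives $G(\bar a)$ the value $\T$ or $\I$. We write $\Q_\alpha$ for the class of queries so defined by stratified programs.
\end{definition}

By adding the clause $G'(\bar x)\leftarrow\neg G(\bar x)$, we see that $\Q_\F$ and $\Q_\T$ are closed under complement, and that $\Q_\I$ consists of the complements of the queries in $\Q_\U$.

\section{Lower bounds for stratified programs}

Throughout this section, $\Prog$ is a fixed program with strata $S_1,\dots,S_p$. We write each body as a disjunction of existentially quantified conjunctions. We fix $k\geq2$ that bounds all arities, as well as the number of variables in any such conjunction taken together with its head. All tuples have length at most $k$.

\subsection{Simulations and local relations}

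We begin with a form of the existential pebble game of Kolaitis and Vardi \cite{kv}.

\begin{definition}
Let the inputs of a stratum $S$ be interpreted on finite sets $X$ and $Y$. A {\em simulation of length $N$} is a sequence $Z_0,\dots,Z_N$ of sets of partial maps from $X$ to $Y$, with domains of size at most $k$, such that:
\begin{itemize}
\item every map sends each input relation on $X$ into the same input on $Y$;
\item each $Z_t$ is closed under restriction;
\item each $h\in Z_{t+1}$ has an extension in $Z_t$ to any given superset of its domain of size at most $k$.
\end{itemize}
\end{definition}

\begin{lemma}\label{sim}
Let $h\in Z_t$ be defined on $\bar a$. If $P(\bar a)\in S^t(\emptyset)$ on $X$, then $P(h\bar a)\in S^t(\emptyset)$ on $Y$. The same holds for $S^t(\top)$.
\end{lemma}

\pf The case $t=0$ is trivial. For $t>0$, choose a conjunction in the body of $P$, and witnesses that satisfy it at stage $t-1$. Restrict $h$ to $\bar a$, extend it in $Z_{t-1}$ to the witnesses, and apply the induction hypothesis.\cqfd

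To transfer a least fixpoint, the length must be large compared with $X$. To transfer a greatest fixpoint, it must be large compared with $Y$. We shall exploit this difference.

\begin{definition}
A {\em graded pair} consists of two databases $D,D'$ and of equivalence relations $\equiv_0,\dots,\equiv_p$ on the disjoint union of their sets of tuples. Each relation refines the preceding one, and $\equiv_0$-equivalent tuples have the same length and satisfy the same atomic formulas. A relation, given on both databases, is {\em $i$-local} if it is a union of classes of $\equiv_i$.

Let $\theta\in\{\mu,\nu\}$ and $X,Y\in\{D,D'\}$. We say that {\em $\theta$ passes from $X$ to $Y$} if the following holds for every $i\geq1$ and every choice of $(i-1)$-local inputs for $S_i$: whenever $\bar a$ in $X$ and $\bar b$ in $Y$ satisfy $\bar a\equiv_i\bar b$, and $P(\bar a)\in\theta S_i$ on $X$, then $P(\bar b)\in\theta S_i$ on $Y$.
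\end{definition}

\begin{lemma}\label{pair}
In a graded pair, let $\bar a$ in $D'$ and $\bar b$ in $D$ satisfy $\bar a\equiv_p\bar b$.\\
(1) If $\mu$ (resp.\ $\nu$) passes from $X$ to $Y$ for all $X,Y\in\{D,D'\}$, then $G(\bar a)$ and $G(\bar b)$ have the same pessimistic (resp.\ optimistic) value.\\
(2) Suppose that $\mu$ passes from both databases to $D$, and that $\nu$ passes from $D$ to both databases. If $\bar a$ is a skeptical answer on $D'$, then $\bar b$ is a skeptical answer on $D$.
\end{lemma}

\pf In case (1), Proposition~\ref{strata} shows by induction that the predicates of $S_i$ are $i$-local.

For (2), write $L^+$ and $L^\circ$ for the two relations that the skeptical semantics assigns to a literal $L$. For the literals of $S_i$, we construct $i$-local relations $L^\sharp,L^\flat$ such that
$$L^+=L^\sharp,\ \ L^\flat=L^\circ\ \mbox{ on } D,\qquad L^+\subseteq L^\sharp,\ \ L^\flat\subseteq L^\circ\ \mbox{ on } D'.$$
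Extensional literals and equalities are $0$-local already. For $\neg P$ we take the complements of $P^\flat$ and $P^\sharp$, in this order. It remains to treat a predicate $P$ of $S_i$.

Let $A$ be the relation for $P$ in $\mu S_i$ with the inputs $L^\sharp$. It equals $P^+$ on $D$ and contains $P^+$ on $D'$. Let $P^\sharp$ be the union of the $\equiv_i$-classes, of the right arity, that contain no tuple of $D$ outside $A$. Since $\mu$ passes to $D$, we have $A\subseteq P^\sharp$, with equality on $D$.

Let $B$ be the relation for $P$ in $\nu S_i$ with the inputs $L^\flat$. It equals $P^\circ$ on $D$ and is contained in $P^\circ$ on $D'$. Let $P^\flat$ be the union of the classes that contain a tuple of $D$ in $B$. Since $\nu$ passes from $D$, we have $P^\flat\subseteq B$, with equality on $D$.

Finally, $\bar a\in G^+$ gives $\bar a\in G^\sharp$, hence $\bar b\in G^\sharp$, hence $\bar b\in G^+$.\cqfd

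\subsection{The query Path}

\begin{theorem}\label{path}
$\PATH\notin\Q_\T$ and $\neg\PATH\notin\Q_\U$, even over undirected graphs.
\end{theorem}

We shall compare a connected graph $G$ with the disjoint union $2G$ of two copies of it. The graph $G$ looks like a tree at short range, and it has long paths between any two vertices.

\begin{lemma}\label{graphs}
For every $g\geq1$ there are an integer $w>g$ and a $d$-regular graph $G_g$ on $n$ vertices with the following properties. The girth exceeds $g$, we have $d>200w^6$, and all $w$-step transition probabilities of the simple random walk lie between $1/(2n)$ and $2/n$. In particular, $G_g$ is connected.
\end{lemma}

\pf Let $\pi,q$ be distinct primes congruent to 1 modulo 4, such that $q>2\sqrt\pi$ and $\pi$ is a square modulo $q$. By \cite{lps}, there is a $(\pi+1)$-regular graph with $n=q(q^2-1)/2$ vertices and girth at least $2\log_\pi q$, all of whose eigenvalues but one have absolute value at most $2\sqrt\pi$.

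By Linnik's theorem \cite{linnik}, there is an absolute constant $C$ such that, for every $M\geq2$, some prime $q\leq M^C$ is congruent to 1 modulo $M$. Choose $w>12C(g+1)+4$, then a prime $\pi>200w^6$ congruent to 1 modulo 4, and then such a $q$ for $M=4\pi^g$. By quadratic reciprocity, $\pi$ is a square modulo $q$. The girth exceeds $2g$, and $n\leq\pi^{3C(g+1)}$. Each $w$-step probability differs from $1/n$ by at most $(2/\sqrt\pi)^w\leq\pi^{-w/4}\leq1/(2n)$.\cqfd

The {\it $r$-type} of a tuple in a graph is the matrix of the numbers $\min(dist(a_i,a_j),r+1)$. A map between graphs is {\it $r$-isometric} if it preserves the $r$-types of pairs.

\begin{lemma}\label{ext}
Let $r\geq1$ and $g\geq\max(k,2r+2)$, and put $L=3kw$. Let $F'$ be a forest with at most $kL$ vertices, and $F$ an induced subforest with at most $k$ components. Suppose that every path of $F'$ of length at most $L$ with both ends in $F$ lies in $F$. Then every $r$-isometric map $F\to G_g$ extends to an $r$-isometric map $F'\to G_g$.
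\end{lemma}

\pf See the Appendix.\cqfd

We now use a closure operation, in the manner of Shelah and Spencer \cite{ss}. Let $H$ be a graph of girth greater than $(k+1)L$. A set of vertices is {\it closed} if it contains every path of length at most $L$ whose ends it contains.

If $|A|\leq k$, we obtain the least closed superset $\cl(A)$ by repeatedly adding a path of length at most $L$ whose ends are old and whose interior is new. By the girth condition, each such path joins two different components of the current set, so at most $k-1$ paths are added. Hence $\cl(A)$ induces a forest with at most $kL$ vertices and at most $k$ components. As $L\geq r$, the $r$-types in this forest are those in $H$.

Let $Z(H,G_g)$ be the set of maps $A\to G_g$, with $|A|\leq k$, that extend to an $r$-isometric map on $\cl(A)$. By Lemma~\ref{ext}, the constant sequence $Z(H,G_g)$ is a simulation of any length, for any inputs that are determined by $r$-types.

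This simulation goes from a graph of much larger girth to $G_g$. A compactness argument lets us compare graphs of the same girth.

\begin{lemma}\label{compact}
For every stratum $S$ and every $r\geq1$ there is an $r'\geq r$ with the following property. Let $g\geq r'$, let $X,Y\in\{G_g,2G_g\}$, and let each input of $S$ be given by a set of $r$-types. Suppose that $\theta=\nu$ or $Y=G_g$. If $\bar a$ in $X$ and $\bar b$ in $Y$ have the same $r'$-type, and $P(\bar a)\in\theta S$ on $X$, then $P(\bar b)\in\theta S$ on $Y$.
\end{lemma}

\pf Otherwise there is a counterexample $(g_i,X_i,\bar a_i,Y_i,\bar b_i)$ for each $r'=i\geq r$. We pass to a subsequence on which $P$, $\theta$ and the sets of $r$-types are fixed. We may also assume that, for any two positions in the tuples, either the distance is one finite constant in all $\bar a_i$ and $\bar b_i$, or it tends to infinity in both. Constant distances divide the positions into {\it clusters}. Let $\delta$ bound these distances.

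We choose the target first. Fix $j$ such that $g_j\geq\max(k,2r+2,4\delta)$ and different clusters of $\bar b_j$ are more than $r+2\delta$ apart. Put $G=G_{g_j}$, let $L$ be as in Lemma~\ref{ext}, and let $N$ be the number of ground atoms of $S$ on $Y_j$. Next fix $i$ such that $H=X_i$ has girth greater than $(k+1)L+4\delta$ and different clusters of $\bar a_i$ are more than $L+2\delta+2^{kN}r$ apart. We show that $P(\bar a_i)\in\theta S$ on $H$ implies $P(\bar b_j)\in\theta S$ on $Y_j$, which is a contradiction.

In each cluster, join one entry to the others by shortest paths. As both girths exceed $4\delta$, this gives an isometrically embedded tree in $H$ and one in $Y_j$. A tree spanned by marked vertices is determined by their mutual distances, so the two trees are isomorphic. Trees of different clusters are more than $L$ apart in $H$ and more than $r$ apart in $Y_j$. Hence the union of the trees in $H$ is closed, and the isomorphisms together form an $r$-isometric map.

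If $Y_j=G$, it follows that $\bar a_i\mapsto\bar b_j$ belongs to $Z(H,G)$. Lemma~\ref{sim} then applies for all $t$, and transfers both fixpoints.

If $Y_j=2G$, then $\theta=\nu$. Let $Z_t$ consist of the maps $h_1\cup h_2$, with domain of size at most $k$, where $h_c\in Z(H,G)$ goes into the $c$-th copy and the two domains are more than $2^{kt}r$ apart. These maps preserve $r$-types. If two sets are more than $2e$ apart, any vertex is more than $e$ away from one of them, and we can add it to the other. Doing this at most $k$ times shows that $Z_0,\dots,Z_N$ is a simulation. The map $\bar a_i\mapsto\bar b_j$ lies in $Z_N$, so $P(\bar b_j)\in S^N(\top)=\nu S$ on $Y_j$.\cqfd

\noindent{\sc Proof of Theorem \ref{path}}. Put $r_0=1$, and obtain $r_i$ from $S_i$ and $r_{i-1}$ by Lemma~\ref{compact}. Take $g>2r_p+2$, $D=G_g$ and $D'=2G_g$, and let $\equiv_i$ be equality of $r_i$-types. Then $\mu$ passes from both databases to $D$, and $\nu$ passes in all directions.

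Let $\bar a$ consist of two vertices in different components of $D'$. Let $\bar b$ consist of the ends of a path of length $r_p+1$ in $D$. Then $\bar a\equiv_p\bar b$, but only $\bar b$ is in $\PATH$. Parts (1) and (2) of Lemma~\ref{pair} give the two claims.\cqfd

\subsection{The query Tree}

\begin{theorem}\label{tree}
$\TREE\notin\Q_\U$ and $\TREE\notin\Q_\F$.
\end{theorem}

We shall build a database in which every attempt to unfold a tree fails, and a second one in which some attempts succeed. Their elements are arranged in levels. Each stratum can tell only a bounded number of further levels apart, because whatever it does above those levels can be moved down to a single level.

\subsubsection{Spaces}

Put $m=2^k$, $J=pm$ and $s_J=0$. For $\ell=J-1,\dots,0$, define
$$\sigma_\ell=\sum_{\ell<j\leq J}(s_j+1),\qquad \beta_\ell=m\,2^{m\sigma_\ell},\qquad s_\ell=(\beta_\ell+1)\sigma_\ell .$$
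Thus $m\leq m\sigma_\ell\leq\beta_\ell<s_\ell\leq s_0$ for $\ell<J$. Free groups are residually finite, so there is a finite group $\Lambda$ with elements $e_0,e_1$ such that distinct words in $e_0,e_1$ of length at most $s_0$ have distinct values.

A {\it decoration} consists of a label $\lambda\in\Lambda$ and a level in $\{0,\dots,J,\infty\}$. If the level $\ell$ is finite, the decoration also has a rank in $\mathbb N$ and a counter $c\in\{0,\dots,s_\ell\}$. We say that $y$ is {\it below} $x$ if it has a smaller level, or the same finite level and a smaller rank. In a triple $(x,y_0,y_1)$, we call $x$ the {\it head} and $y_0,y_1$ the {\it children}. Each child is the {\it sibling} of the other.

\begin{definition}
A {\em space} is a finite vector space over $\mathbb F_2$ whose nonzero vectors carry decorations and a ternary relation $R$, such that every $(x,y_0,y_1)\in R$ satisfies:
\begin{itemize}
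\item[(a)] $x=y_0+y_1$, $\lambda(y_0)=\lambda(x)e_0$ and $\lambda(y_1)=\lambda(x)e_1$;
\item[(b)] if $x$ has finite level, then some child is below $x$;
\item[(c)] if exactly one child $y$ is below $x$, and $y$ has the level of $x$, then $c(y)<c(x)$;
\item[(d)] if a child $y$ has a smaller level than both $x$ and its sibling, then $c(y)=0$.
\end{itemize}
An {\em embedding} is an injective linear map that preserves the decorations, $R$ and the complement of $R$.
\end{definition}

The database of a space consists of its nonzero vectors and the relation $R$ alone. A {\it step} goes from the head of a triple of $R$ to one of its children. It is {\it forced} if that child is the only one below the head. We use two consequences of (a) repeatedly:
\begin{itemize}
\item a triple of $R$ that is not contained in a subspace has at most one member in it;
\item sequences of at most $s_0$ steps from one element end at distinct labels if they spell distinct words in $e_0,e_1$.
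\end{itemize}

Let $\Delta$ be a finite nonempty set of decorations. A space $V$ is {\it $\Delta$-rich} if, for all spaces $A\subseteq A'$ of dimension at most $k$ with the decorations of $A'\setminus A$ in $\Delta$, every embedding $A\to V$ extends to $A'$. Such spaces are obtained by the usual argument for extension axioms \cite{fagin}.

\begin{lemma}\label{rich}
Every space $U$ is contained in a $\Delta$-rich space whose decorations outside $U$ belong to $\Delta$.
\end{lemma}

\pf Take a large vector space $V\supseteq U$, and decorate $V\setminus U$ independently and uniformly from $\Delta$. Put each triple that satisfies (a)--(d) and is not contained in $U$ into $R$, independently with probability $1/2$.

It suffices to realize extensions by one dimension. Fix a subspace $A$ of dimension less than $k$, condition on its structure, and fix one of its boundedly many extensions. Each coset $e+A$ outside $U+A$ realizes this extension with probability at least some $\varepsilon>0$ that depends only on $k$ and $|\Delta|$. Different cosets involve different vectors and different new triples, so these events are independent. The probability that some extension fails is therefore $O(|V|^k(1-\varepsilon)^{|V|/m-|U|})$, which tends to 0.\cqfd

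The {\it $\ell$-type} of a tuple is the isomorphism type of its span, equipped with the tuple, the relation $R$, all labels, and the decorations of the elements of level less than $\ell$.

We choose bounds $\kappa_0,\dots,\kappa_J$ for the ranks at levels $0,\dots,J$, in this order. Suppose that the bounds below level $\ell$ have been chosen. Only finitely many $\ell$-types respect them. Let $W$ be a nonzero space that respects these bounds, and let $\bar a$ be a tuple with span $U$. We call $(W,\bar a)$ {\it $\ell$-flat} if every element of $U$ has level $\infty$ or less than $\ell$, and every other element has level at most $\ell$.

An {\it $\ell$-test} consists of a stratum $S$ of $\Prog$, a predicate $P$ of $S$, a symbol $\theta\in\{\mu,\nu\}$, a set of $\ell$-types for each input, and an $\ell$-type $\tau$. It {\it succeeds} on $(W,\bar a)$ if $\bar a$ has type $\tau$ and $P(\bar a)\in\theta S$ on $W$. There are finitely many $\ell$-tests, so we can choose $\kappa_\ell$ such that:
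\begin{quote}
$(*)$ an $\ell$-test that succeeds on some $\ell$-flat pair succeeds on one whose ranks at level $\ell$ are at most $\kappa_\ell$.
\end{quote}

Let $\Delta'$ be the set of all decorations that respect $\kappa_0,\dots,\kappa_J$, and $\Delta$ the set of those of finite level. By Lemma~\ref{rich}, there are a $\Delta$-rich space $D$ decorated from $\Delta$ and a $\Delta'$-rich space $D'$ decorated from $\Delta'$. Let $\equiv_i$ be equality of $im$-types. This is our graded pair.

\subsubsection{Moving a computation to one level}

In the next two lemmas, $\ell<J$, and $\bar a$ is a tuple whose span $U$ has no element of level $\ell$. An element is {\it low} if its level is less than $\ell$.

\begin{lemma}\label{flatmu}
Let $X\in\{D,D'\}$. An $\ell$-test with $\theta=\mu$ that succeeds on $(X,\bar a)$ succeeds on some $\ell$-flat pair.
\end{lemma}

\pf Let $P(\bar a)\in S^N(\emptyset)$ on $X$. Raise to $\infty$ the level of every element of $U$ that is not low. This preserves (a)--(d). By Lemma~\ref{rich}, extend the result to a rich space $W$, for the set that consists of the low decorations in $\Delta$ and the decorations of level $\ell$ with rank less than $Nm$. Then $(W,\bar a)$ is $\ell$-flat.

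Call an injective linear map from a subspace of $X$ of dimension at most $k$ into $W$ {\it $t$-good} if it preserves $\ell$-types and sends every element that is not low to level $\infty$, or to level $\ell$ and rank at least $tm$. The identity on $U$ is $N$-good. By Lemma~\ref{sim}, it suffices to extend a $(t+1)$-good map $f$ on $A$, where $t<N$, to a $t$-good map on any $A'\supseteq A$ of dimension at most $k$.

Let $h(x)$ be the greatest length of a sequence of steps from $x$ that uses only triples in $A'$. Labels do not repeat within $m$ steps, so $h(x)<m$. We redecorate $A'$, keeping the labels. Elements of $A$ receive the decorations of their images, and low elements are unchanged. Every other $x$ receives level $\ell$, rank $tm+h(x)$ and counter $h(x)$. If this is a space, richness gives the required extension. So consider a triple of $R$ in $A'$, with head $x$, that is not contained in $A$.

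If $x$ is low, nothing relevant to (b) and (c) has changed. If $x$ is not low but a child is, then (b) holds and (c) is vacuous. If no member is low, then every child outside $A$ is below $x$, and there is such a child $y$. If $y$ is the only child below $x$, its sibling is in $A$. Then $x\notin A$, and $c(y)=h(y)<h(x)=c(x)$.

For a low child, (d) is inherited from $X$. For any other child, the hypothesis of (d) would give the head and the sibling level $\infty$. Both would then lie in $A$, which is impossible.\cqfd

For greatest fixpoints we must treat the whole database at once. The difficulty is that the descent guaranteed by (b) may pass through $U$, whose elements are to receive level $\infty$. The counters ensure that descents branch often enough to avoid $U$.

\begin{lemma}\label{flatnu}
An $\ell$-test that succeeds on $(D,\bar a)$ succeeds on some $\ell$-flat pair.
\end{lemma}

\pf We turn $(D,\bar a)$ into an $\ell$-flat pair by changing only the levels, ranks and counters of the elements of level greater than $\ell$. None of them becomes low, so all $\ell$-types are preserved, and so is the outcome of the test. Write $\sigma=\sigma_\ell$ and $\beta=\beta_\ell$. Among the elements of level greater than $\ell$, let $U_1$ be the set of those in $U$, and $M$ the set of the others.

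\medskip
{\it Part 1: the elements that depend on $U_1$.} By (c), a sequence of forced steps inside level $j$ visits at most $s_j+1$ elements. Hence a sequence of forced steps inside $M\cup U_1$ has fewer than $\sigma$ steps.

Let $B$ be the least set that contains $U_1$ and contains every $x\in M$ for which some triple with head $x$ has all its children below $x$ in $B$. Membership of $x$ in $B$ is witnessed by a finite tree with root $x$ and leaves in $U_1$. The successors of an inner node are the children below it in one triple. Thus a node has a single successor only when the step is forced.

Such a tree has height less than $m\sigma$. Otherwise it has a subtree of height exactly $m\sigma$. A longest branch of this subtree passes at least $m$ nodes with two successors, so the subtree has more than $m$ leaves. These leaves have distinct labels, whereas $|U_1|<m$.

It follows that every label of an element of $B$ has the form $\lambda(u)\omega^{-1}$, where $u\in U_1$ and $\omega$ is a word of length less than $m\sigma$. So at most $\beta$ labels occur in $B$. Since $\beta<s_0$, there is no cycle of steps inside $B$.

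\medskip
{\it Part 2: the new levels and ranks.} Give $U_1$ level $\infty$. Give the elements of $M$ level $\ell$ and distinct ranks, all greater than the old ranks at level $\ell$. The elements of $M\setminus B$ come first, in an order that extends the old relation ``below''. The elements of $M\cap B$ come next, in an order that puts children before their heads.

Consider a triple with head $x\in M$. If $x\notin B$, then every child that was below $x$ and is outside $B$ is still below $x$. Such a child exists by the definition of $B$. If $x\in B$, then every child outside $U_1$ is now below $x$. Such a child exists because $x\notin U$. This proves (b) for $x$. It also shows that a step from $x$ that is forced now either was forced before, or leads to a child whose sibling is in $B$.

\medskip
{\it Part 3: the new counters.} Suppose that there is now a sequence of $s_\ell$ forced steps inside $M$. The siblings along it have distinct labels, so at most $\beta$ of them are in $B$. The other steps were forced before, and they form at most $\beta+1$ blocks of at most $\sigma-1$ steps each. The total is at most $\beta+(\beta+1)(\sigma-1)=s_\ell-1$, a contradiction.

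For $x\in M$, let $c(x)$ be one more than the greatest length of a sequence of forced steps from $x$ inside $M$. Then $1\leq c(x)\leq s_\ell$.

To check (c), take a forced step from $x\in M$ to an element $y$ of level $\ell$. If $y\in M$, then $c(y)<c(x)$ by construction. Otherwise $y$ had level $\ell$ in $D$. Its sibling is not below $x$, so it lies in $M\cup U_1$. Condition (d) in $D$ then gives $c(y)=0<c(x)$.

For a head whose old level was at most $\ell$, the children below it and the relevant counters are unchanged. For a head in $U_1$, conditions (b) and (c) are vacuous. Finally, (d) is inherited for low children. For a child of level $\ell$, its hypothesis would put the head and the sibling in $U$, and hence the child too. But $U$ has no element of level $\ell$.\cqfd

\noindent{\sc Proof of Theorem \ref{tree}}. We first show that $\mu$ passes in all directions, and that $\nu$ passes from $D$ to both databases. Let $\bar a$ in $X$ and $\bar b$ in $Y$ satisfy $\bar a\equiv_i\bar b$. Suppose that $P(\bar a)\in\theta S_i$ on $X$ for some $(i-1)$-local inputs, where $\theta=\mu$ or $X=D$.

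The span of $\bar a$ has fewer than $m$ nonzero vectors, so it avoids some level $\ell$ with $(i-1)m\leq\ell<im$. The span of $\bar b$ avoids the same level. The inputs are determined by $\ell$-types, so we have an $\ell$-test that succeeds on $(X,\bar a)$. By Lemma~\ref{flatmu} or~\ref{flatnu}, and by $(*)$, it succeeds on an $\ell$-flat pair $(W,\bar a')$ that respects all the bounds on ranks.

The tuples $\bar a'$ and $\bar b$ have the same $\ell$-type. Identify their spans, and give the elements of level $\infty$ in $W$ the decorations that they have in $Y$, whose levels exceed $\ell$. The result is still a space. Indeed, the triples inside the span are triples of $Y$. Any other triple has at most one member of level greater than $\ell$, so the comparisons between its members are unchanged; if that member is the head, both children are below it. No $\ell$-type has changed.

Since $Y$ is rich, the embeddings into $Y$ of the subspaces of $W$ of dimension at most $k$ yield a simulation of any length, and it contains $\bar a'\mapsto\bar b$. By Lemma~\ref{sim}, $P(\bar b)\in\theta S_i$ on $Y$.

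By (b), the query $\TREE$ is empty on $D$, since a nonempty answer would have a minimal element for ``below''. In $D'$, richness gives every element of level $\infty$ a triple whose children both have level $\infty$, so all these elements are in $\TREE$. Take such an element $a$, and an element $b$ of $D$ with level $J$ and the same label. Then $a\equiv_p b$, and Lemma~\ref{pair} gives both claims.\cqfd

\section{Comparing and combining the four semantics}

\begin{theorem}
All entries of Table~1 hold. Hence the classes $\Q_\F$, $\Q_\T$, $\Q_\U$ and $\Q_\I$ are pairwise incomparable.
\end{theorem}

\pf The positive entries follow from Proposition~\ref{strata}, applied to the two clauses of the Introduction and their negations. Theorems~\ref{path} and~\ref{tree} give four of the negative entries. The other four follow by complementation, as noted at the end of Section~2. The four rows of the table select four distinct pairs of queries, so none is contained in another.\cqfd

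Although neither of the defaults $\F$ and $\T$ can replace the other, a skeptical program can run the two computations against each other and keep the one that ends first. The idea comes from the stage comparison theorem of Moschovakis \cite{mos} and its use by Immerman \cite{imm}. What matters here is that a least fixpoint can be compared with a {\it greatest} one inside a single stratum, and that the winner is identified by a two-valued atom.

\begin{lemma}\label{race}
Let $S$ and $S'$ be strata with two-valued inputs. There is a stratified program with a nullary predicate $Sel$ whose skeptical semantics satisfies one of the following on each database:\\
(1) $Sel$ is $\F$, and certain predicates $Least$ are two-valued and equal to $\mu S$;\\
(2) $Sel$ is $\T$, and certain predicates $Greatest$ are two-valued and equal to $\nu S'$.
\end{lemma}

\pf We let $u$ range over the ground atoms of $S$ and $x$ over those of $S'$. Thus $\Le(u,x)$ stands for a finite family of predicates, and $\exists u$ for a finite disjunction of existential formulas. We write $S[\psi](u)$ for the body of $u$, with each atom $u'$ of $S$ replaced by $\psi(u')$, and similarly for $S'$. The first two clauses below form one stratum. The others are not recursive, and their compound negations abbreviate auxiliary predicates.
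$$
\begin{array}{lll}
\Le(u,x)&\leftarrow&S[\Lt(\cdot,x)](u)\\
\Lt(u,x)&\leftarrow&S'[\Le(u,\cdot)](x)\\
Done(x)&\leftarrow&\neg\exists u\,(S[\Le(\cdot,x)](u)\wedge\neg\Le(u,x))\\
Done'(u)&\leftarrow&\neg\exists x\,(\Lt(u,x)\wedge\neg S'[\Lt(u,\cdot)](x))\\
Least(u)&\leftarrow&\neg\exists x\,(Done(x)\wedge\neg\Le(u,x))\\
Greatest(x)&\leftarrow&\exists u\,(Done'(u)\wedge\Lt(u,x))\\
Sel&\leftarrow&\exists u\,(Least(u)\wedge Done'(u))
\end{array}
$$
Put $A_t=S^t(\emptyset)$ and $B_t=S'^t(\top)$. Let $a$ and $b$ be the first indices at which these sequences reach their limits. By adding a new nullary fact to $S$, we may assume that $a\geq1$.

In every two-valued fixpoint of the first two clauses,
$$A_t\times B_t\subseteq\Lt\ \Longrightarrow\ A_{t+1}\times B_t\subseteq\Le\ \Longrightarrow\ A_{t+1}\times B_{t+1}\subseteq\Lt,$$
and, writing bars for complements,
$$\overline{A_t}\times\overline{B_t}\subseteq\overline{\Le}\ \Longrightarrow\ \overline{A_t}\times\overline{B_{t+1}}\subseteq\overline{\Lt}\ \Longrightarrow\ \overline{A_{t+1}}\times\overline{B_{t+1}}\subseteq\overline{\Le}.$$
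Since $A_0$ and $\overline{B_0}$ are empty, all these inclusions hold for every $t$. They hold in both the least and the greatest fixpoint. By Proposition~\ref{strata}, the skeptical semantics therefore has the following properties.
\begin{itemize}
\item If $x\in B_{t-1}\setminus B_t$, then $\Le(\cdot,x)$ is two-valued and equals $A_t$. So $Done(x)$ is $\T$ if $t\geq a$, and $\F$ otherwise.
\item If $u\in A_t\setminus A_{t-1}$, then $\Lt(u,\cdot)$ is two-valued and equals $B_t$. So $Done'(u)$ is $\T$ if $t\geq b$, and $\F$ otherwise.
\item If $u\in\mu S$ and $x\in\nu S'$, then $\Le(u,x)$ is $\T$. If $u\notin\mu S$ and $x\notin\nu S'$, then $\Lt(u,x)$ is $\F$.
\end{itemize}
Consequently $Least$ is always $\T$ on $\mu S$, and $Greatest$ is always $\F$ outside $\nu S'$.

Suppose that $a<b$. Any $x\in B_{b-1}\setminus B_b$ makes $Least$ equal to $\F$ outside $\mu S$. Also $Done'$ is $\F$ on $\mu S$, so $Sel$ is $\F$. This is case (1).

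Suppose that $a\geq b$. Any $u\in A_a\setminus A_{a-1}$ makes $Sel$ equal to $\T$, and makes $Greatest$ equal to $\T$ on $\nu S'$. This is case (2).\cqfd

\begin{theorem}\label{rewrite}
Let $\Prog_1$ and $\Prog_2$ be stratified programs with the same extensional predicates, and let $\Gamma$ be a set of intensional predicates of both. There is a stratified program $\Prog'$ such that, on each database, $Fix^\U(\Prog')$ agrees on all of $\Gamma$ with $Fix^\F(\Prog_1)$, or agrees on all of $\Gamma$ with $Fix^\T(\Prog_2)$.
\end{theorem}

\pf Rename the intensional predicates of $\Prog_1$ and $\Prog_2$ apart. We construct programs $\Prog_{i,j}$ by downward induction on $i+j$. The program $\Prog_{i,j}$ is to have the required property when it is given, as extensional relations, the pessimistic values of the first $i$ strata of $\Prog_1$ and the optimistic values of the first $j$ strata of $\Prog_2$. Then $\Prog'=\Prog_{0,0}$ proves the theorem.

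If all strata of one program are given, we copy its values to $\Gamma$. Otherwise we apply Lemma~\ref{race} to stratum $i+1$ of $\Prog_1$ and stratum $j+1$ of $\Prog_2$. We add a copy of $\Prog_{i+1,j}$ that reads its extra relations from $Least$, and a copy of $\Prog_{i,j+1}$ that reads them from $Greatest$. For $G\in\Gamma$, let $G_1$ and $G_2$ be the outputs of these copies, and add
$$G(\bar x)\leftarrow(\neg Sel\wedge G_1(\bar x))\vee(Sel\wedge G_2(\bar x)).$$
The result is stratified. The copy chosen by $Sel$ receives correct two-valued inputs, and the other disjunct is $\F$ whatever the other copy computes.\cqfd

\begin{corollary}
For a query $Q$, the following are equivalent:\\
(1) $Q\in\Q_\F\cap\Q_\T$;\\
(2) $Q$ is given by the skeptical semantics of a stratified program, and this semantics is two-valued on the goal for every database;\\
(3) $Q$ is given by the consensus of a stratified program, and this consensus is two-valued on the goal for every database.
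\end{corollary}

\pf Theorem~\ref{rewrite} shows that (1) implies (2). The pessimistic and optimistic semantics are two-valued, so (\ref{ineq}) shows that (2) implies (3). Under (3), these two semantics agree with the consensus on the goal, which gives (1).\cqfd

We can now say how far rewriting its left-hand side improves inequality (\ref{ineq}).

\begin{corollary}
For every stratified program $\Prog$ there is a stratified program $\Prog'$ such that, on every database and on the predicates of $\Prog$,
$$Fix^\F(\Prog)\otimes Fix^\T(\Prog)\ \leq_k\ Fix^\U(\Prog'),$$
and the right-hand side is a two-valued model of $\Prog$. There is a stratified program $\Prog$ of three clauses for which no stratified $\Prog'$ gives equality on every database.
\end{corollary}

\pf For the first claim, apply Theorem~\ref{rewrite} with $\Prog_1=\Prog_2=\Prog$. For the second, take the clause for $Path$ together with
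$$Loop\leftarrow Loop,\qquad G(x,y)\leftarrow Loop\vee\neg Path(x,y).$$
Pessimistically $G$ is $\neg\PATH$, and optimistically it is true everywhere. So the consensus is $\T$ exactly on $\neg\PATH$ and $\U$ elsewhere. By Theorem~\ref{path}, no stratified program has this skeptical semantics.\cqfd

\section{Conclusion}

For stratified, function-free conventional programs over finite unordered databases, the four defaults of \cite{lss} give four pairwise incomparable query languages. The pessimistic and optimistic languages meet exactly in the queries that need no default, namely those with a two-valued skeptical definition. The consensus of such a program can always be extended to a model that a stratified program computes skeptically, but the consensus itself cannot always be computed in this way.

We have not determined whether the skeptical semantics of every stratified program is the consensus of another stratified program. We also leave open whether $\Q_\U\cap\Q_\I$ is larger than $\Q_\F\cap\Q_\T$.

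\appendix
\subsection*{Appendix - Proof of Lemma \ref{ext}}

Put $G=G_g$ and $K=4w^3$. Then $kL+r+1\leq K$, $d>12K^2$ and $w>r$. Distances in a forest are always measured in that forest.

\medskip
{\it Part 1: adding a leaf.} Let $f$ be $r$-isometric on a forest with at most $K$ vertices, and attach a new leaf to a vertex $x$. We claim that all but at most $K$ neighbours of $f(x)$ are suitable images for the leaf.

Fix an old vertex $z$, and let $\delta=dist(f(x),f(z))$. A neighbour $u$ of $f(x)$ is unsuitable for $z$ only if $dist(u,f(z))\leq\min(\delta,r)$, and this requires $\delta\leq r+1$. Fix a shortest path from $f(x)$ to $f(z)$. If an unsuitable $u$ is not its second vertex, we obtain two different paths from $u$ to $f(z)$, of total length at most $2r+2$. This contradicts the girth. So each $z$ excludes at most one neighbour, which proves the claim.

To add an isolated vertex, attach a path of length $r+1$ to any old vertex, leaf by leaf, and keep only its end. If there is no old vertex, any image will do.

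\medskip
{\it Part 2: adding a long path.} Let $x_0,\dots,x_{3w}$ be a path in $F'$ whose interior vertices have degree 2. Let $F''$ be obtained from $F'$ by deleting these interior vertices, and let $f$ be $r$-isometric on $F''$. Map the path to a uniformly random walk of length $3w$ from $f(x_0)$ to $f(x_{3w})$.

For $j=0,1,2$, let $F_j$ be $F'$ without the interior of the subpath $x_{jw},\dots,x_{(j+1)w}$. Then $F_j$ arises from $F''$ by attaching $2w$ leaves in succession. Suppose first that each of these leaves is sent to a uniformly random neighbour of the image of the vertex to which it is attached. By Part 1, the map on $F_j$ then fails to be $r$-isometric with probability at most $K^2/d$. In this experiment each outcome has probability $d^{-2w}$.

Under our random walk, the probability of the same outcome is $d^{-2w}$ times the ratio of a $w$-step transition probability to a $3w$-step one. The latter is an average of $w$-step probabilities, so the ratio is at most 4. Since $12K^2/d<1$, some walk gives a map that is $r$-isometric on all three forests $F_j$.

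This map is $r$-isometric on $F'$. Indeed, any two vertices lie in a common $F_j$, and if they are more than $r$ apart in $F'$, then they are so in $F_j$. If they are at most $r$ apart, the path between them is shorter than $w$. It cannot meet the interiors of both the first and the last third, so it lies in $F_0$ or in $F_2$.

\medskip
{\it Part 3: induction on the number of vertices of $F'$ outside $F$.} The hypotheses are preserved when such vertices are deleted. If one of them has degree at most 1, delete it, apply the induction hypothesis, and use Part 1.

Otherwise, take a component of $F'\setminus F$ together with the edges that join it to $F$. This is a tree whose leaves are exactly its vertices in $F$. As $F'$ is a forest, they lie in different components of $F$. So the tree has at most $k$ leaves, and at most $k-2$ vertices of degree greater than 2. A path between two leaves is longer than $L=3kw$. It therefore contains a subpath of length $3w$ whose interior vertices lie outside $F$ and have degree 2 in $F'$. Delete them, apply the induction hypothesis, and use Part 2.\cqfd

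\end{document}
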